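\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{Prop}{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}

\title{Information thermodynamics of the Glosten--Milgrom model:\\ dissipation and general asset values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Glosten--Milgrom market with an asset worth zero or one, the expected gain of informed traders is known to be at most a market temperature $T$ times the information that their orders reveal. We strengthen this second law and remove the restriction to two values, in the model where informed traders may abstain and abstentions are observed. We show {\em i)} that for every distribution of the value $Y$ on $[0,1]$ the bound holds at all times with an explicit dissipation term subtracted, and {\em ii)} that for every integrable $Y$ the total expected gain equals $TM\,[D_{KL}(P^*\|P)+O(1)]$. Here $M=\mathbb{E}|Y-\mathbb{E}Y|$, $P^*$ is the prior $P$ reweighted by the initial pricing error, and the $O(1)$ is uniform over all priors when the fraction of informed traders is bounded away from one. In particular, the expected gain is finite exactly when $\mathbb{E}[|Y|\log_+|Y|]<\infty$.
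\end{abstract}

A trader who knows the value of a stock cannot use this knowledge without disclosing it. Each order moves the price towards the true value and leaves less to be earned by the next one. The Glosten--Milgrom (GM) model~\cite{GM} describes this process in a market where a competitive market maker faces informed traders and noise traders. A basic question is how much the informed traders earn before their advantage is used up.

Touzo, Marsili and Zagier~\cite{TMZ} gave a thermodynamic answer for an asset whose value $Y$ is zero or one. By comparing the market with a Szil\'ard engine, they associated with the fraction $\nu$ of informed traders the temperature
\begin{equation}\label{T}
T=\Bigl(\frac{1+\nu}{2}\log\frac{1+\nu}{1-\nu}\Bigr)^{-1},
\end{equation}
and they proved that the total gain satisfies $\EE[G]\le TH[Y]$, where $H$ is the Shannon entropy. Carmier~\cite{Carmier} then proved the finite-time inequality
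\begin{equation}\label{known}
\EE[G_t]\le T\,I(Y,X_{\le t}),
\end{equation}
where $I(Y,X_{\le t})$ is the mutual information between the value and the first $t$ orders. To our knowledge this is the strongest result of its kind. Both proofs depend on $Y$ being binary, so that the belief of the market maker is a single number. For a general asset her belief is an entire distribution, which each order reweights at a threshold that depends on the history. Moreover, when $Y$ has a density $H[Y]$ is infinite, and it is not clear what should take its place.

This paper treats general distributions. We first prove that, whenever $0\le Y\le1$,
\begin{equation}\label{intro1}
\EE[G_t]\le T\,I(Y,X_{\le t})-(1-\nu^2)\,\delta\,\Var(p_t),
\end{equation}
where $p_t$ is the price and $\delta=\delta(\nu)>0$ is explicit. This is strictly stronger than~\eqref{known} already for a binary asset, and in that case the subtracted term is exact up to the factor $1-\nu^2$.

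We then determine the gain for every integrable $Y$. Let $Z=|Y-\EE[Y]|$ be the initial pricing error, $M=\EE[Z]$ its mean, and $\Ent[Z]=\EE[Z\log(Z/M)]$. Our main result is
\begin{equation}\label{intro2}
\EE[G]=T\,\Ent[Z]+O(TM).
\end{equation}
The implied constant does not depend on the distribution of $Y$, and it is uniform for $\nu$ bounded away from one. Equation~\eqref{intro2} is both an upper and a lower bound, and it holds at fixed temperature. It identifies the entropy that the market converts into money, and it shows that the rate of conversion is precisely $T$.

Since the gain is proportional to the sum of the bid-ask spreads, these results are related to bounds on the variation of martingales. The variance bound on spreads in~\cite{GM} and Neyman's entropy bound~\cite{Neyman} allow many-valued priors, but they give estimates of the total variation that grow like $\sqrt t$. The condition $\EE[|Y|\log_+|Y|]<\infty$, which comes out of~\eqref{intro2}, is familiar from Doob's maximal inequality and its converse~\cite{Gundy}. An extension of the binary model in another direction, to noisy observation of the orders, is studied in~\cite{Nakamura}.

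Section~\ref{sec:model} defines the model. Section~\ref{sec:thermo} states and interprets the results, including an explicit bound in terms of cumulative entropy. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:disc} discusses what remains open.

\section{The Glosten--Milgrom model with a general asset}\label{sec:model}

The value $Y$ of the stock is an integrable, non-constant real random variable, and $0<\nu<1$. The market maker knows $\nu$ and the distribution $P$ of $Y$. At each time $t=1,2,\ldots$ she posts an ask $a_t$ and a bid $b_t$, and one trader arrives. Independently of $Y$ and of the past, he is informed with probability $\nu$. A noise trader buys ($X_t=+$) or sells ($X_t=-$) one unit by tossing a fair coin. An informed trader knows $Y$. He buys if $Y>a_t$, sells if $Y<b_t$, and abstains ($X_t=0$) otherwise. The market maker observes $X_t$, and the price is the martingale $p_t=\EE[Y|X_{\le t}]$.

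We use natural logarithms and the abbreviations
\[
\eta=\frac{1-\nu}2,\qquad Q=\frac1q=e^h=\frac{1+\nu}{1-\nu},\qquad c=Q-1=\frac\nu\eta .
\]
They satisfy
\begin{equation}\label{ids}
\eta Q=\eta+\nu=1-\eta,\qquad T=\frac1{\eta Qh},\qquad T\nu h=1-q .
\end{equation}

Competition imposes zero expected profit on each side of the market, that is, $a_{t+1}=\EE[Y|X_{\le t},X_{t+1}=+]$ and $b_{t+1}=\EE[Y|X_{\le t},X_{t+1}=-]$. Given $Y$, a buy order has probability $\eta+\nu\one_{Y>a_{t+1}}$, and similarly for a sell order. So these conditions read
\begin{equation}\label{quotes}
a_{t+1}-p_t=c\,\EE[(Y-a_{t+1})_+|X_{\le t}],\qquad
p_t-b_{t+1}=c\,\EE[(b_{t+1}-Y)_+|X_{\le t}].
\end{equation}
Each equation has exactly one solution, by continuity and monotonicity of its two sides. If $Y\in\{0,1\}$, then $0<b_t<a_t<1$, nobody abstains, and we recover the model of~\cite{TMZ,Carmier}.

Let $J_t=1$ if the trader at time $t$ is informed, and $J_t=0$ otherwise. The gain of informed traders is
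\[
G_t=\sum_{\tau=1}^tJ_\tau\bigl[(Y-a_\tau)_++(b_\tau-Y)_+\bigr],\qquad G=\lim_{t\to\infty}G_t .
\]
By~\eqref{quotes}, $\EE[G_t]=\eta\sum_{\tau\le t}\EE[a_\tau-b_\tau]$, as observed in~\cite{Carmier} for the binary model. Our results therefore also describe the cumulative spread and the total loss of noise traders.

\section{The information thermodynamics of the general model}\label{sec:thermo}

\subsection{The second law with dissipation}

In an information engine, the difference between $T$ times the information acquired and the work extracted is the dissipation~\cite{PHS}. In the market it is controlled by the variance of the price, with the coefficient
\begin{equation}\label{delta}
\delta=\frac{2\nu}{1+\nu}+\frac{1-\nu}{2\nu}-\frac T2 .
\end{equation}

\begin{theorem}\label{th1}
For every $0<\nu<1$ we have $\delta>0$. If $0\le Y\le1$, then for all $t$
\begin{equation}\label{second}
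\boxed{\;\EE[G_t]\le T\,I(Y,X_{\le t})-(1-\nu^2)\,\delta\,\Var(p_t).\;}
\end{equation}
If $Y\in\{0,1\}$, then also
\begin{equation}\label{secondlow}
\EE[G_t]\ge T\,I(Y,X_{\le t})-\delta\,\Var(p_t).
\end{equation}
For discrete $Y$, each inequality remains true, under its own hypothesis, with $G$, $H[Y]$ and $\Var(Y)$ in place of $G_t$, $I(Y,X_{\le t})$ and $\Var(p_t)$.
\end{theorem}

Other bounded assets are covered by a change of units. For a binary asset with $P(Y=1)=p$, the theorem places $TH[Y]-\EE[G]$ between $(1-\nu^2)\delta p(1-p)$ and $\delta p(1-p)$. Letting $p\to0$ shows that, for every $\nu$, the coefficient $T$ cannot be lowered. Also,
\[
\frac\delta T=h\tanh\frac h2+\frac h{2\sinh h}-\frac12=\frac{5h^2}{12}+O(h^4),
\]
so $\delta\sim5/(3T)$ as $T\to\infty$. The correction $-5p(1-p)/(3T)$, found as an asymptotic term in~\cite{TMZ}, is thus the limit of a two-sided estimate valid at all times and temperatures.

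\subsection{Cumulative entropy}

When $Y$ has a density, the orders go on revealing digits of $Y$ long after these have ceased to be worth much, and~\eqref{second} loses its force as $t\to\infty$. A remedy is to measure the information about each event $\{Y>y\}$ and integrate over the price level $y$. With $H_2(p)=-p\log p-(1-p)\log(1-p)$, let
\[
\mathcal H[Y]=\int_{\mathbb R}H_2\bigl(P(Y>y)\bigr)\,dy .
\]
This is the cumulative paired entropy of~\cite{KM}, a symmetric form of the cumulative residual entropy of~\cite{Rao}. It has the units of a price, and it equals $H[Y]$ when $Y\in\{0,1\}$.

\begin{theorem}\label{th2}
For every integrable $Y$, every $0<\nu<1$ and all $t$,
\begin{equation}\label{cumul}
\EE[G_t]\le\gamma\,T\int_{\mathbb R}I(\one_{Y>y},X_{\le t})\,dy\le\gamma\,T\,\mathcal H[Y],
\qquad \gamma=\frac{\nu h}{-\log(1-\nu^2)}<2 .
\end{equation}
\end{theorem}

For example, Jensen's inequality gives $\EE[G]\le2TH_2(\EE[Y])$ for every distribution on $[0,1]$, however large its Shannon entropy.

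\subsection{The total gain of informed traders}

Recall that $Z=|Y-p_0|$ and $M=\EE[Z]$. Let $P^*$ be the distribution with density $Z/M$ with respect to $P$. It weights each value by the amount that is at stake there, and
\[
\Ent[Z]=\EE\Bigl[Z\log\frac ZM\Bigr]=M\,D_{KL}(P^*\|P)\in[0,\infty].
\]

\begin{theorem}\label{th3}
For every $\nu_1<1$ there is a constant $C$, depending only on $\nu_1$, such that for every $0<\nu\le\nu_1$ and every integrable $Y$,
\begin{equation}\label{main}
\boxed{\;T\bigl(\Ent[Z]-CM\bigr)\le\EE[G]\le T\bigl(\Ent[Z]+CM\bigr).\;}
\end{equation}
Moreover $\EE[G]\ge(1-\nu)M/\nu\ge(1-\nu)TM$. In particular, for every $0<\nu<1$, $\EE[G]$ is finite if and only if $\EE[|Y|\log_+|Y|]<\infty$.
\end{theorem}

The order $TM$ of the error cannot be improved, because a symmetric binary asset has $\Ent[Z]=0$. The two lower bounds and the upper bound together show that $\EE[G]$ is comparable to $T(M+\Ent[Z])$ for all priors at once.

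When the stakes are concentrated on unlikely values, $D_{KL}(P^*\|P)$ is large and~\eqref{main} becomes the asymptotic equality $\EE[G]\sim T\Ent[Z]$. As an example, take the lognormal value $Y=\exp(\theta\xi-\theta^2/2)$, with $\xi$ a standard Gaussian. Then $M\le2$, $Z\log Z=Y\log Y+O(1+Y)$ and $\EE[Y\log Y]=\theta^2/2$. Hence
\[
\EE[G]=T\bigl(\theta^2/2+O(1)\bigr),
\]
uniformly in $\theta$ and in $\nu\le\nu_1$.

\section{Inequalities and asymptotics for the expected gain}\label{sec:proofs}

Following Carmier~\cite{Carmier}, we study one order at a time and sum over time afterwards. Parts {\bf 1}--{\bf 4} give the one-step estimates behind Theorems~\ref{th1} and~\ref{th2}. Parts {\bf 5}--{\bf 7} concern Theorem~\ref{th3}.

Fix a history of positive probability, and write $\Pb$ and $\E$ for probability and expectation conditional on it. Let $m=\E[Y]$ be the current price, $a$ and $b$ the next quotes, and $X$ the next order. For any function of the posterior, a prime denotes its value after $X$ is observed, and the superscripts $+,-,0$ denote its values after the three possible orders. A subscript $t$ denotes its random value at time $t$. If the posterior is a point mass, it never changes and all one-step estimates are trivial, so we exclude this case.

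\medskip
{\bf 1.} We begin with the update of the posterior. Put
\begin{gather*}
\alpha=\Pb(Y>a),\qquad\beta=\Pb(Y<b),\qquad\pi=1-\alpha-\beta,\qquad x=1+c\alpha,\qquad z=1+c\beta,\\
A=\E[(Y-a)_+],\qquad B=\E[(b-Y)_+],\qquad K=\E[(Y-m)_+]=\tfrac12\E|Y-m| .
\end{gather*}
Then $a-m=cA$ and $m-b=cB$, and the expected gain in this step is
\[
g=\nu(A+B)=\eta(a-b).
\]
The orders $+,-,0$ have probabilities $\eta x$, $\eta z$, $\nu\pi$. A buy multiplies the posterior by $(1+c\one_{Y>a})/x$, a nondecreasing function of $Y$ with values in $[q,Q]$. So it does not decrease the mean of any nondecreasing function of $Y$. A sell acts symmetrically, and an abstention conditions on $b\le Y\le a$. In all cases $m'\in[b,a]$.

Let $s=\Pb(Y>m)$, $\hat x=1+cs$ and $\hat z=1+c(1-s)$. From $K-A=\int_m^a\Pb(Y>y)\,dy$ and its analogue for $B$, we get
\begin{equation}\label{AK}
xA\le K\le\hat xA,\qquad zB\le K\le\hat zB,\qquad\text{hence}\qquad qK\le A,B\le K .
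\end{equation}
After a buy the price is $a$, so $K^+=QA/x$. Likewise $K^-=QB/z$. Therefore
\begin{equation}\label{Kpm}
qK\le\frac{QK}{\hat x^2}\le K^+\le QK,\qquad qK\le\frac{QK}{\hat z^2}\le K^-\le QK,\qquad K^0\le a-b\le2cK .
\end{equation}
Also $\E[K'\one_{X\ne0}]=\eta Q(A+B)$, which gives the identity
\begin{equation}\label{gK}
g=(1-q)\,\E[K'\one_{X\ne0}].
\end{equation}

The differences $\hat x-x$ and $\hat z-z$ are nonnegative with sum $c\pi$, and $\hat x+\hat z=1/\eta$. By~\eqref{AK}, $\eta Q(A+B)$ thus lies between $QK/(\hat x\hat z)$ and $QK/(\hat x\hat z)+Q\nu\pi K$. Now $\hat x\hat z=Q+c^2s(1-s)\le1/(4\eta^2)$. Setting $\sigma=\min\{\Pb(Y>m),\Pb(Y<m)\}$, so that $s(1-s)\ge\sigma/2$, we conclude that
\begin{equation}\label{Kdrift}
(1-\nu^2)K\le\E[K'\one_{X\ne0}]\le\E[K']\le K-2\nu^2\sigma K+(Q+2c)\nu\pi K .
\end{equation}

\medskip
{\bf 2.} Next we compute the dissipation for a binary asset with $\Pb(Y=1)=p$. Denote the one-step gain and mutual information by $g_*(p)$ and $I_*(p)$. Here $x=1+cp$ and $z=1+c(1-p)$, so $x+z=1+Q$ and $xz=Q+v$ with $v=c^2p(1-p)$. Since $a-m=cp(1-p)/x$ and $m-b=cp(1-p)/z$,
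\[
g_*=\frac v{c(Q+v)},\qquad\E[(m'-m)^2]=(a-m)(m-b)=\frac{v^2}{c^2(Q+v)} .
\]
Let $\rho=\rho(u)=(u+1)(u+Q)$. From $I_*=H_2(\eta x)-H_2(\eta)$ we find
\[
\frac{dI_*}{dv}=\eta\,\frac{\log(z/x)}{z-x}=\eta\int_0^\infty\frac{du}{(u+x)(u+z)}=\eta\int_0^\infty\frac{du}{\rho+v}.
\]
As $I_*=0$ at $v=0$ and $\int_0^\infty du/\rho=h/c$, it follows that
\begin{align}
TI_*-g_*&=\frac1{Qh}\int_0^\infty\!\!\int_0^1\Bigl(\frac v{\rho+\tau v}-\frac{Qv}{(Q+v)\rho}\Bigr)d\tau\,du\nonumber\\
&=\frac{v^2}{Qh\,(Q+v)}\int_0^\infty\!\!\int_0^1\frac{\rho-Q\tau}{\rho\,(\rho+\tau v)}\,d\tau\,du .\label{integral}
\end{align}
Since $\rho\ge Q$, the last integrand is nonnegative, and $\rho\le\rho+\tau v\le\rho(Q+v)/Q$. Partial fractions give $\int_0^\infty du/\rho^2=(1+q-2h/c)/c^2$, so
\[
0<\frac{c^2}{Qh}\int_0^\infty\frac{\rho-Q/2}{\rho^2}\,du=1-q+\frac1c-\frac T2=\delta .
\]
Inserting the two bounds on $\rho+\tau v$ into~\eqref{integral} yields
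\begin{equation}\label{binary}
\delta\,Q\,g_*^2\le TI_*-g_*\le\delta\,\E[(m'-m)^2].
\end{equation}

\medskip
{\bf 3.} We now compare an arbitrary posterior on $[0,1]$ with two binary ones. Let $y=\E[Y|b\le Y\le a]$, with $y=0$ if $\pi=0$. Splitting according to the position of $Y$ relative to the quotes, and using $0\le Y\le1$, gives
\[
\Cov(Y,\one_{Y>a})\le\alpha\bigl(\beta+\pi(1-y)\bigr),\qquad-\Cov(Y,\one_{Y<b})\le\beta(\alpha+\pi y).
\]
The left sides equal $x(a-m)/c$ and $z(m-b)/c$. Hence
\[
g\le(1-y)\,\nu\alpha\Bigl(\frac{1-\alpha}{1+c\alpha}+\frac\beta{1+c\beta}\Bigr)
+y\,\nu\beta\Bigl(\frac\alpha{1+c\alpha}+\frac{1-\beta}{1+c\beta}\Bigr)
\le(1-y)\,g_*(\alpha)+y\,g_*(\beta),
\]
because $u/(1+cu)$ is increasing and $\alpha+\beta\le1$. Thus $g\le\max\{g_*(\alpha),g_*(\beta)\}$.

On the other hand, $\one_{X=+}$ is obtained by flipping the bit $\one_{Y>a}$ with probability $\eta$, exactly as in the binary market. By data processing, the one-step mutual information $I$ between $Y$ and $X$ is at least $I_*(\alpha)$. Similarly $I\ge I_*(\beta)$. So~\eqref{binary} gives $TI\ge g+\delta Qg^2$. Finally $\E[(m'-m)^2]\le(a-b)^2/4=g^2/(4\eta^2)$ and $4\eta^2Q=1-\nu^2$, whence
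\begin{equation}\label{step1}
g\le TI-(1-\nu^2)\,\delta\,\E[(m'-m)^2].
\end{equation}

\medskip
{\bf 4.} From here on $Y$ is only assumed integrable. Let $f(u)=u\log u-u+1\ge0$. With $S=\Pb(Y>y)$ and $F=1-S$, the one-step mutual information between $\one_{Y>y}$ and $X$ is
\[
I_y=\E\bigl[Sf(S'/S)+Ff(F'/F)\bigr].
\]
All terms are nonnegative, so we may keep only some of them. After a buy, $S^+=QS/x$ for $y\ge a$ and $F^+=F/x$ for $y<a$. Moreover $\int_a^\infty S\,dy=A$ and $\int_{-\infty}^aF\,dy=a-m+A=QA$. These terms contribute to $\int I_y\,dy$ the amount
\[
\eta xA\bigl[f(Q/x)+Qf(1/x)\bigr]=\eta QA\bigl[h-2\log x+(1+q)x-2\bigr].
\]
The last bracket is smallest at $x=1+\nu$, where it equals $-\log(1-\nu^2)$. Adding the corresponding terms for a sell, we obtain $\int I_y\,dy\ge-\eta Q(A+B)\log(1-\nu^2)$, that is,
\begin{equation}\label{step2}
g\le\gamma\,T\int_{\mathbb R}I_y\,dy .
\end{equation}

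\medskip
{\bf 5.} In parts {\bf 5}--{\bf 7} we assume $\nu\le\nu_1<1$. The symbol $C$ and the constants implied by $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $\nu_1$. Thus $c$, $h$ and $1-q$ are comparable to $\nu$, while $Q$ and $\eta$ are comparable to $1$.

Three errors will appear when we compare gain with entropy. They arise when an informed trader abstains, when the posterior has appreciable mass on both sides of the price, and when both of its distant tails contribute to $K$. To measure the third, let
\[
\overline N=\E[(Y-m-4K)_+],\qquad\underline N=\E[(m-4K-Y)_+],\qquad N=\min(\overline N,\underline N).
\]
The key fact is that all three errors add up to $O(M)$, even if the gain is infinite.

\begin{Prop}
For every integrable $Y$ and $0<\nu\le\nu_1$,
\begin{equation}\label{errors}
\sum_{t\ge0}\EE\bigl[\nu\pi_tK_t+\nu^2\sigma_tK_t+\nu^2N_t\bigr]\lesssim M .
\end{equation}
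\end{Prop}

\begin{proof}
We construct a function $\Phi$ of the posterior such that
\begin{equation}\label{Phi}
0\le\Phi\lesssim K,\qquad\Phi-\E[\Phi']\gtrsim\nu\pi K+\nu^2N .
\end{equation}
Summing over time then bounds the first and third terms of~\eqref{errors}, since $K_0=M/2$. The second term is then bounded by summing the last inequality of~\eqref{Kdrift}. The construction has two ingredients.

\smallskip
{\em The two tails.} For a reference level $r\in\mathbb R$, which is held fixed during the step, let $U=\E[(Y-r)_+]$ and $V=\E[(r-Y)_+]$. These are $1$-Lipschitz in $r$ and equal $K$ at $r=m$. They satisfy $U-V=m-r$ and $U+V\ge\max(K,|m-r|)$. Since $\E[U']=U$ and $\E[V']=V$,
\[
D:=\sqrt{UV}-\E\sqrt{U'V'}=\tfrac12\sqrt{UV}\;\E\Bigl[\bigl(\sqrt{U'/U}-\sqrt{V'/V}\bigr)^2\Bigr],
\]
with $D=0$ if $UV=0$. Suppose that $U+V\le4K$. A buy has probability at least $\eta$. After it, $U\le U^+\le QU$ and $V^+\le V$, with
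\[
(U^+-U)+(V-V^+)=a-m\ge cqK .
\]
So $U^+/U-V^+/V\ge cq/4$ if $UV>0$. Also $|m-r|\le4K$, so $U\ge\overline N$ and $V\ge\underline N$. Therefore
\begin{equation}\label{D}
D\gtrsim\nu^2\sqrt{UV}\ge\nu^2N\qquad\text{whenever }U+V\le4K .
\end{equation}

\smallskip
{\em The mass between the quotes.} Here we use a discrete analogue of Tanaka's formula for local time. Let $\varphi_w(y)=|y|$ for $|y|\ge w$ and $\varphi_w(y)=(y^2+w^2)/(2w)$ for $|y|<w$. This function is convex and $1$-Lipschitz in $y$, and $0\le\partial_w\varphi_w\le\frac12$. Put
\[
w=2cK\ge a-b,\qquad\Theta=\E[\varphi_w(Y-m)],\qquad\text{so that}\qquad2K\le\Theta\le(2+c)K .
\]
If $b\le Y\le a$, both $Y-m$ and $Y-m'$ lie in $[-w,w]$, where $\varphi_w$ is quadratic. Using convexity for the other values of $Y$,
\[
\varphi_{w'}(Y-m')\ge\varphi_w(Y-m)-(\partial_y\varphi_w)(Y-m)\,(m'-m)
+\one_{b\le Y\le a}\frac{(m'-m)^2}{2w}-\frac{(w-w')_+}2 .
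\]
We take expectations term by term. The law of $X$ given $Y$ is within total variation distance $\nu$ of the law of $X$, so $|\E[m'-m|Y]|\le\nu(a-b)\le\nu w$. Given $b\le Y\le a$, with probability $\eta$ there is a buy, and then $m'-m\ge cqK$. Lastly, $\E[(w-w')_+]\le(1-q+\nu)w$ by~\eqref{Kpm}. Hence
\begin{equation}\label{tanaka}
\E[\Theta']-\Theta\ge\tfrac14q^2\,\nu\pi K-C\nu^2K .
\end{equation}

\smallskip
{\em The potential.} Let $\chi=1$ if $\nu\le1/9$, which means $c\le1/4$, and $\chi=0$ otherwise. For a constant $L\ge16$ to be fixed below, define
\[
R=\max(\Theta,4|m-r|),\qquad\Phi_r=L\bigl(U+V+\sqrt{UV}\bigr)-\chi R,\qquad\Phi=\inf_{r\in\mathbb R}\Phi_r .
\]
Since $\chi R\le4(U+V)$, we have $\Phi_r\ge(L-4)(U+V)$, while $\Phi_m\le3LK$. So $0\le\Phi\le3LK$, and the infimum can be restricted to those $r$ with $U+V\le4K$. Fix such an $r$, and let $d$ be its distance from $[b,a]$.

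We always have $\Phi'\le\Phi_r'$. After an abstention we can do better, because the posterior is supported in $[b,a]$. Moving $r$ to the nearest point of this interval lowers $U'+V'$ by $d$, leaves $U'V'$ unchanged (it is zero if $d>0$), and changes $R'$ by at most $4d$. So $\Phi'\le\Phi'_r-d$ in that case. Consequently
\begin{equation}\label{master}
\Phi_r-\E[\Phi']\ge LD+\nu\pi d+\chi\,(\E[R']-R).
\end{equation}
We claim that the right side, with $L-1$ in place of $L$, is $\gtrsim\nu\pi K$. There are three cases.

\begin{enumerate}
\item[(a)] $\chi=0$. If $d\ge qK/2$, the second term suffices. Otherwise $U\ge A-d\ge qK/2$ and $V\ge B-d\ge qK/2$. Then~\eqref{D} gives $D\gtrsim\nu^2K\gtrsim\nu\pi K$, because $\nu>1/9$.
\item[(b)] $\chi=1$ and $\Theta<4|m-r|$. Jensen's inequality gives $\E[R']\ge4|m-r|=R$. Also $|m-r|>K/2$, while both quotes are within $cK\le K/4$ of $m$. So $d\ge K/4$, and the second term suffices.
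\item[(c)] $\chi=1$ and $\Theta\ge4|m-r|$. Then $|m-r|\le3K/4$, so $U,V\ge K/4$ and $D\gtrsim\nu^2K$. Moreover $\E[R']-R\ge\E[\Theta']-\Theta$. The constants in~\eqref{D} and~\eqref{tanaka} do not involve $L$, so we can fix $L$ large enough for $(L-1)D$ to cover the negative term in~\eqref{tanaka}. The positive term of~\eqref{tanaka} remains.
\end{enumerate}
This proves the claim. The remaining copy of $D$ in~\eqref{master} is $\gtrsim\nu^2N$ by~\eqref{D}. Taking the infimum over $r$ proves~\eqref{Phi}.
\end{proof}

\medskip
{\bf 6.} By~\eqref{gK}, the gain is governed by the sum
\[
\Sigma=\nu h\sum_{t\ge0}\EE[K_t].
\]
To bound it from below, we follow the martingale $W_t=\EE[Z|X_{\le t}]$, where $Z=|Y-p_0|$. Its current value $W$ is $U+V$ at $r=p_0$, so $W\ge K$. We estimate the entropy increment
\[
\E[W'\log W']-W\log W=\E[Wf(W'/W)].
\]

Both $Y+Z$ and $Y-Z$ are nondecreasing functions of $Y$. By part {\bf 1}, therefore, $|W^+-W|\le a-m$ and $|W^--W|\le m-b$. Comparing $W^0$ and $W$ with $|m-p_0|$ gives $|W^0-W|\le(c+2)K$. Using~\eqref{AK},
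\[
\E|W'-W|\le\nu xA+\nu zB+C\nu\pi K\le2\nu K+C\nu\pi K .
\]
After a buy or a sell, $W'/W\in[q,Q]$. On this interval, convexity gives
\[
f(u)\le\frac{f(Q)}{Q-1}\,(u-1)_++\frac{f(q)}{1-q}\,(1-u)_+ ,
\]
and the two slopes add up to exactly $h$. The positive and negative parts of $W'-W$ have the same mean, so buys and sells contribute at most $\frac h2\E|W'-W|$ to the increment. An abstention contributes at most $\nu\pi(W^0-W)^2/W\lesssim\nu\pi K$, since $f(u)\le(u-1)^2$. Thus
\[
\E[W'\log W']-W\log W\le\nu hK+C\nu\pi K .
\]
Summing and using the Proposition, $\EE[W_t\log W_t]-M\log M\le\Sigma+CM$ for all $t$.

If $\Sigma<\infty$, then $\EE|Y-p_t|=2\EE[K_t]\to0$. So $Y$ is almost surely a function of the order sequence, and $W_t\to Z$ almost surely. As $u\log u$ is bounded below, Fatou's lemma gives
\begin{equation}\label{lower}
\Ent[Z]\le\Sigma+CM .
\end{equation}
This is trivially true also when $\Sigma=\infty$.

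\medskip
{\bf 7.} For the reverse inequality we may assume $\Ent[Z]<\infty$. We use an entropy that is centred at the current price and ignores nearby values. For $y\ge0$ and $k>0$, let
\[
\Psi(y,k)=\Bigl(y\log\frac yk-y+k\Bigr)\one_{y>k},\qquad\text{so that}\qquad0\le\Psi(y,k)\le y\log_+\frac yk .
\]
Define
\[
k=Q(5+2c)K,\qquad\Xi=\E\bigl[\Psi(|Y-m|,k)\bigr],
\]
with $\Xi=0$ for a point mass. This is finite, since each posterior has a bounded density with respect to the prior. We will show that
\begin{equation}\label{Xi}
\Xi-\E[\Xi']\ge\nu hK-C\bigl(\nu\pi K+\nu^2\sigma K+\nu^2N\bigr).
\end{equation}
This statement is invariant under $Y\mapsto-Y$, so we may assume that $s=\Pb(Y>m)=\sigma$.

After an abstention, $|Y-m'|\le a-b$. Hence $\Xi^0\le2K^0\log_+((a-b)/K^0)\le2(a-b)$, and abstentions contribute $O(\nu\pi K)$ to $\E[\Xi']$.

After a buy or a sell, \eqref{AK} and~\eqref{Kpm} give $|m'-m|\le cK$ and $|\log(k'/k)|\le h$. If $|Y-m|\le(5+c)K$, then $|Y-m'|\le qk\le k'$, so $\Psi$ vanishes both before and after the order. If $|Y-m|>(5+c)K$, then $Y$ is outside $[b,a]$, it lies on the same side of $m$ and $m'$, and no abstention can occur.

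For these last values of $Y$ we expand $\Psi$ in the variables $y$ and $\log k$. Its gradient is $(\log_+(y/k),\,-(y-k)_+)$, which is locally Lipschitz. Its second derivatives are $1/y$, $-1$ and $k$ on $\{y>k\}$, and they vanish on $\{y<k\}$. The remainder is therefore $O(\nu^2K)$, uniformly in $Y$. With $y=|Y-m|$,
\begin{equation}\label{taylor}
\Psi(|Y-m'|,k')-\Psi(y,k)\le\bigl(|Y-m'|-y\bigr)\log_+\frac yk-(y-k)_+\log\frac{K'}K+C\nu^2K .
\end{equation}

We average over $X$ given $Y$. For $Y>a$, buys and sells have probabilities $\eta Q$ and $\eta$, so $\E[m'-m|Y]=\nu(QA-B)\ge0$. The first term on the right of~\eqref{taylor} thus has nonpositive mean, and the same holds for $Y<b$. For the second term, put
\[
\lambda(u)=\eta Q\log\frac Q{(1+cu)^2}+\eta\log\frac Q{(Q-cu)^2},\qquad0\le u\le1 .
\]
By~\eqref{Kpm}, $\E[\log(K'/K)|Y]$ is at least $\lambda(s)$ for $Y>a$, and at least $\lambda(1-s)$ for $Y<b$. Now
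\[
\lambda(0)=\nu h,\qquad\Bigl|\frac{d\lambda}{du}\Bigr|=2\nu\Bigl|\frac Q{1+cu}-\frac1{Q-cu}\Bigr|\le2\nu(Q-q)\lesssim\nu^2 .
\]
So $\lambda(s)\ge\nu h-C\nu^2s$ and $\lambda(1-s)\ge-C\nu^2$. Averaging over $Y$, we obtain
\begin{align*}
\Xi-\E[\Xi']\ge{}&(\nu h-C\nu^2s)\,\E[(Y-m-k)_+]-C\nu^2\,\E[(m-k-Y)_+]\\
&-C\nu^2K\,\Pb(|Y-m|>5K)-C\nu\pi K .
\end{align*}
The three quantities that appear here satisfy
\[
K-sk\le\E[(Y-m-k)_+]\le K,\qquad\E[(m-k-Y)_+]\le\underline N,
\]
\[
K\,\Pb(|Y-m|>5K)\le sK+\underline N .
\]
Finally $\overline N\ge K-4sK\ge\underline N-4sK$, so $\underline N\le N+4sK$. This proves~\eqref{Xi}.

At time zero $k\ge M$, so $\Xi_0\le\EE[Z\log_+(Z/M)]\le\Ent[Z]+M/e$. Summing~\eqref{Xi} over time, and using $\Xi\ge0$ and the Proposition, gives
\begin{equation}\label{upper}
\Sigma\le\Ent[Z]+CM .
\end{equation}

\medskip
The theorems of Section~\ref{sec:thermo} now follow by assembling these estimates.

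\begin{proof}[Proof of Theorems~\ref{th1} and~\ref{th2}]
Average \eqref{step1}, the right half of~\eqref{binary}, and~\eqref{step2} over histories, and sum over time. The chain rule for mutual information and the orthogonality of the increments of $p_t$ give \eqref{second}, \eqref{secondlow} and the first inequality of~\eqref{cumul}. The second inequality of~\eqref{cumul} holds because $I(\one_{Y>y},X_{\le t})\le H_2(P(Y>y))$. The bound $\gamma<2$ follows by comparing the series
\[
\nu h=\sum_{n\ge1}\frac{2\nu^{2n}}{2n-1},\qquad-\log(1-\nu^2)=\sum_{n\ge1}\frac{\nu^{2n}}n .
\]

It remains to let $t\to\infty$ in Theorem~\ref{th1}. For $0\le Y\le1$, Theorem~\ref{th2} shows that $\EE[G]<\infty$. Since $g\ge2\nu qK$, we get $\EE|Y-p_t|\to0$, and so $\Var(p_t)\to\Var(Y)$. For discrete $Y$ we have $I(Y,X_{\le t})\le H[Y]$. For binary $Y$, $I(Y,X_{\le t})=H[Y]-\EE[H_2(p_t)]\to H[Y]$. Monotone convergence gives $\EE[G_t]\to\EE[G]$.
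\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
By~\eqref{gK} and~\eqref{ids},
\begin{equation}\label{Gsum}
\EE[G]=T\nu h\sum_{t\ge1}\EE[K_t\one_{X_t\ne0}].
\end{equation}
The terms of $\sum_{t\ge0}\EE[K_t]$ that are missing here add up to at most $K_0+2c\sum_{t\ge0}\EE[\nu\pi_tK_t]\lesssim M$, by~\eqref{Kpm} and the Proposition. So $T(\Sigma-CM)\le\EE[G]\le T\Sigma$, and~\eqref{main} follows from~\eqref{lower} and~\eqref{upper}.

Next, iterating the first inequality of~\eqref{Kdrift} gives $\EE[K_t\one_{X_t\ne0}]\ge(1-\nu^2)^tM/2$. Inserting this in~\eqref{Gsum},
\[
\EE[G]\ge(1-q)\,\frac{1-\nu^2}{\nu^2}\,\frac M2=\frac{1-\nu}\nu\,M ,
\]
and $T\le2/h\le1/\nu$. Finally, $\Ent[Z]$ is finite exactly when $\EE[|Y|\log_+|Y|]$ is.
\end{proof}

\section{Discussion}\label{sec:disc}

The temperature~\eqref{T} was introduced in~\cite{TMZ} by writing the distribution of binary orders in Gibbs--Boltzmann form. For a general asset the orders need not be independent given $Y$, and that construction no longer applies. Yet the same number governs the gain. By Theorem~\ref{th3}, $T$ is the limit of $\EE[G]/\Ent[Z]$ along any sequence of priors for which $D_{KL}(P^*\|P)$ is finite and tends to infinity. It can therefore be defined from profits alone.

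The entropy, in contrast, has to be changed. Shannon entropy treats all outcomes alike, whereas the market pays for information in proportion to the pricing error that it corrects. Equation~\eqref{main} separates the gain into two parts. An amount of order $TM$ is available for every asset. Anything beyond that comes from values that are improbable under $P$ but carry a large share of the pricing error.

Several questions remain. We have not computed the best constant $C$ in~\eqref{main}, and our proof gives no uniformity as $\nu\to1$, where only the explicit bounds apply with known constants. We do not know the best value of $\gamma$ in Theorem~\ref{th2}. Our informed traders take every profitable trade and their abstentions are observed, so strategic insiders and hidden abstentions need a separate analysis. Finally, all our results concern expectations. It would be interesting to know whether the potentials of Section~\ref{sec:proofs} also lead to a fluctuation theorem of the kind suggested in~\cite{Carmier}.

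\end{document}
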